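\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{\bf A Short Error Analysis for the 1-D Parabolic\\ Optimal Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal maps can be computed by following a parabolic flow. Brauer, Krawick and Santana discretized this flow in one dimension and stated a maximum norm error bound for their scheme. That bound is false in the generality stated, for two independent reasons. We give a short proof of a corrected bound, which needs fewer mesh conditions, keeps the original constants, and is second order in space at every grid point. It contains two additional terms, and examples show that neither can be deleted. The same argument proves the original inequality unchanged on all sufficiently fine grids when the target density is not constant. The proof uses one Taylor formula and the inequality $1+s\le e^s$.
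\end{abstract}

\section{Introduction}

\subsection{The Optimal Transport Problem}

Let $f$ and $g$ be positive $C^1$ probability densities on $[A,B]$ and $[C,D]$. Among the maps carrying $f$ to $g$, the one of least quadratic cost is the derivative of a convex function $u$ \cite{Brenier}, which satisfies $u''g(u')=f$. One way to find $u$ is to solve
\begin{equation}\label{POT}\tag{Parabolic O-T}
\begin{cases}
v_t=\log\dfrac{v_{xx}\,g(v_x)}{f(x)},\quad v_{xx}>0 & \text{on } [0,\infty)\times[A,B],\\[4pt]
v_x(t,A)=C,\quad v_x(t,B)=D,\\
v(0,x)=u_0(x).
\end{cases}
\end{equation}
Kitagawa \cite{Kitagawa} proved that this flow converges to a solution of the transport problem, and Abedin and Kitagawa \cite{AK} obtained an exponential rate.

Brauer, Krawick and Santana \cite{BKS} studied an explicit scheme for \eqref{POT}. Their main result, \cite[Theorem 2.1]{BKS}, bounds its error, and we know of no other treatment of that result. As printed, the theorem admits counterexamples, so we cannot prove it in its full stated generality. We prove a corrected version, together with explicit conditions under which no correction is needed.

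Like \cite{BKS}, we combine consistency with stability. The argument there linearizes the scheme by repeated use of the Mean Value Theorem, tracks two error sequences, and is then repeated at the boundary with the loss of one order. We avoid the linearization by estimating a ratio, and we avoid a separate boundary argument for the corrected bound by comparing the scheme with $v-h^2v_{xx}/6$, where $h$ is the mesh size.

The principles behind these steps are classical. The link between order preservation and nonexpansiveness is due to Crandall and Tartar \cite{CT}. Comparison with a corrected exact solution goes back to Strang \cite{Strang}. Our particular correction is the coefficient formula of the cubic spline quasi-interpolant of de Boor and Fix \cite{dBF}. For early work on second order boundary conditions in parabolic schemes, see \cite{Batten}. No result from these papers is needed below.

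\subsection{Discretization of the Problem}

Put $h=(B-A)/J$ and $x_j=A+jh$. Choose times $0=t_0<t_1<\cdots$, and write $k_n=t_{n+1}-t_n$ and $v^n_j=v(t_n,x_j)$. Our $h$ and $k_n$ are the $\Delta x$ and $\Delta t_n$ of \cite{BKS}. The norm $\|\cdot\|_\infty$ is the maximum absolute value over $j=0,\dots,J$.

\begin{definition}
Extend a grid function $P=(P_0,\dots,P_J)$ by the ghost values
\begin{equation}\label{ghost}
P_{-1}=P_1-2Ch,\qquad P_{J+1}=P_{J-1}+2Dh,
\end{equation}
and for $j=0,\dots,J$ set
$$\nabla_jP=\frac{P_{j+1}-P_{j-1}}{2h},\qquad \Delta_jP=\frac{P_{j+1}+P_{j-1}-2P_j}{h^2}.$$
Call $P$ \emph{convex} if every $\Delta_jP$ is positive.
\end{definition}

We have $\nabla_0P=C$, $\nabla_JP=D$ and $\nabla_{j+1}P-\nabla_jP=\frac h2(\Delta_jP+\Delta_{j+1}P)$. Hence $\nabla_jP\in[C,D]$ for convex $P$, as noted in \cite[Section 3]{BKS}. The scheme is
\begin{equation}\label{FD}\tag{F-D}
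U^0=v^0,\qquad U^{n+1}=U^n+k_nH(U^n),\qquad H_j(P):=\log\frac{\Delta_jP\;g(\nabla_jP)}{f(x_j)}.
\end{equation}

\subsection{Structure of the Paper}

Section \ref{sec:error} states and proves the error bound. Section \ref{sec:examples} gives the two counterexamples to the uncorrected statement. The appendix expresses one auxiliary derivative bound through the constants of \cite{BKS}.

\section{Error Analysis of the Scheme}\label{sec:error}

As in \cite{BKS}, we assume that the iterates remain convex and that $v$ is $C^2$ in $t$ and $C^4$ in $x$, with the following bounds.

\begin{definition}
Let $K,\Gamma,\Psi,\delta_1,\delta_2$ be any constants such that
$$|v_{tt}|\le K,\qquad |v_{xxxx}|\le\Gamma,\qquad |v_{xxx}|\le\Psi,\qquad 0<\delta_1\le v_{xx}\le\delta_2$$
on $[0,\infty)\times[A,B]$, and put
$$L=\frac{\max|g'|}{\min g},\qquad M=\delta_2K\Big(1+\frac{L}{\min g}\Big),\qquad m_n=\min\Big\{\frac{\delta_1}{2},\ \min_j\Delta_jU^n\Big\}.$$
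\end{definition}

The equation then gives $|v_{xxt}|\le M$; see Appendix \ref{app}. In this notation, \cite[Theorem 2.1]{BKS} asserts that the conditions
\begin{equation}\label{oldcond}
h=\min\Big\{\frac{3\delta_1}{2\Psi},\sqrt{\frac{6\delta_1}{\Gamma}}\Big\},\qquad Lhm_n\le2,\qquad 2k_n\le h^2m_n
\end{equation}
imply, for $j=1,\dots,J-1$,
\begin{equation}\label{oldbound}
|U^n_j-v^n_j|\le\sum_{i=0}^{n-1}\left(k_i\Big(\frac{Kk_i}{2}+\frac{\Gamma h^2}{6\delta_1}\Big)+\frac{L\Psi h^2}{6}\right).
\end{equation}
The last term of \eqref{oldbound} lacks a factor $k_i$, which is present in the lemmas of \cite{BKS} and is needed to deduce convergence. Part (a) below has this factor. We write $\log^+s=\log\max\{1,s\}$.

\begin{theorem}\label{main}
Suppose that $\Gamma h^2\le6\delta_1$ and that, for every $n$, $U^n$ is convex and $2k_n\le h^2m_n$.
\begin{enumerate}
\item[(a)] For every $n$,
\begin{equation}\label{newbound}
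\begin{split}
\|U^n-v^n\|_\infty\le{}&\sum_{i=0}^{n-1}k_i\Big(\frac{Kk_i}{2}+\frac{\Gamma h^2}{6\delta_1}+\frac{L\Psi h^2}{6}\Big)\\
&+\frac{h^2}{6}(2\delta_2+Mt_n)+t_n\log^+\frac{3L\delta_2h}{4}.
\end{split}
\end{equation}
\item[(b)] Suppose also that $L\delta_2h\le2$, that all $k_i\le1$, and that either $h\le2L$ or $2\Psi\le\Gamma h$. Then \eqref{oldbound} holds as written, for all $j=0,\dots,J$.
\end{enumerate}
\end{theorem}

Part (a) applies whenever the hypotheses of \cite[Theorem 2.1]{BKS} hold. Its last term is zero once $3L\delta_2h\le4$. Since $k_i\le\delta_1h^2/4$, the error is then $O((1+t_n)h^2)$, endpoints included. If $g$ is not constant, the extra conditions in (b) hold for all sufficiently small $h$.

\subsection{The Local Error}

\begin{definition}
Set $V=v-\dfrac{h^2}{6}v_{xx}$ and $V^n_j=V(t_n,x_j)$ for $j=0,\dots,J$, and let $\sigma=\dfrac{\Gamma h^2}{6\delta_1}+\dfrac{L\Psi h^2}{6}$.
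\end{definition}

The correction cancels the cubic term of the Taylor expansion, which is the first term that the ghost values fail to reproduce.

\begin{lemma}\label{local}
If $\Gamma h^2\le6\delta_1$, then for $j=0,\dots,J$,
$$\tfrac12\delta_1\le\Delta_jV^n\le\tfrac32\delta_2\qquad\text{and}\qquad |H_j(V^n)-v_t(t_n,x_j)|\le\sigma.$$
\end{lemma}

\begin{proof}
Fix $t=t_n$. For $s=\pm h$ and $x,x+s\in[A,B]$, Taylor's formula for $v$ and $v_{xx}$ gives
\begin{equation}\label{taylor}
V(x+s)=V(x)+sv_x(x)+\frac{h^2}{2}v_{xx}(x)+R,
\end{equation}
where
$$R=\frac{s^3}{6}\int_0^1(3r^2-1)\,v_{xxx}(x+s-rs)\,dr=\frac{h^4}{6}\int_0^1(r^3-r)\,v_{xxxx}(x+s-rs)\,dr,$$
the second form by integration by parts. Since $\int_0^1|3r^2-1|\,dr=4/\sqrt{27}<1$ and $\int_0^1|r^3-r|\,dr=1/4$, we have $|R|\le\min\{\Psi h^3/6,\ \Gamma h^4/24\}$. By \eqref{ghost} and the boundary conditions on $v$, the ghost value at an endpoint also satisfies \eqref{taylor}, with the same $R$ as the opposite neighbor. Adding and subtracting the two instances of \eqref{taylor} at any $x_j$ therefore yields
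\begin{equation}\label{differences}
|\Delta_jV^n-v_{xx}|\le\frac{\Gamma h^2}{12}\le\frac{\delta_1}{2},\qquad |\nabla_jV^n-v_x|\le\frac{\Psi h^2}{6}.
\end{equation}
This proves the first claim. The second follows from \eqref{POT}, because $\log$ is $(2/\delta_1)$-Lipschitz on $[\delta_1/2,\infty)$ and $\log g$ is $L$-Lipschitz on $[C,D]$.
\end{proof}

\subsection{The Total Error}

\begin{lemma}\label{stable}
Let $k>0$, and suppose that $2k/h^2\le\min\{\Delta_jP,\Delta_jQ\}\le\delta$ for all $j$. Then, with $\lambda=\log^+(L\delta h/2)$,
$$\|P+kH(P)-Q-kH(Q)\|_\infty\le\|P-Q\|_\infty+k\lambda.$$
\end{lemma}

\begin{proof}
The function $w=Q-P+\|P-Q\|_\infty$ is nonnegative, at the ghost points as well. Fix $j$ and put
$$p=\Delta_jP,\quad q=\Delta_jQ,\quad \mu=\min\{p,q\},\quad a=\frac{2w_j}{h^2},\quad b=\frac{w_{j+1}+w_{j-1}}{h^2}.$$
Then $p+b=q+a$ and $|\nabla_jP-\nabla_jQ|\le hb/2$. Since $Lh\mu/2\le e^\lambda$,
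$$e^{H_j(P)-H_j(Q)}=\frac pq\cdot\frac{g(\nabla_jP)}{g(\nabla_jQ)}\le\frac pq\Big(1+\frac{Lhb}{2}\Big)\le e^\lambda\,\frac pq\Big(1+\frac b\mu\Big).$$
The product $\frac pq(1+\frac b\mu)$ equals $1+\frac aq$ if $\mu=p$, and $(1+\frac{a-b}{q})(1+\frac bq)$ if $\mu=q$. By $1+s\le e^s$, both are at most $e^{a/q}$. Thus
$$kH_j(P)-kH_j(Q)\le k\lambda+ka/q\le k\lambda+w_j.$$
Adding $P_j-Q_j$ gives the upper bound, and exchanging $P$ and $Q$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Lemma \ref{local} and the bounds on $v_{tt}$ and $v_{xxt}$ give
$$\|V^i+k_iH(V^i)-V^{i+1}\|_\infty\le k_i\Big(\frac{Kk_i}{2}+\sigma+\frac{Mh^2}{6}\Big).$$
By Lemma \ref{local} and $2k_i\le h^2m_i$, Lemma \ref{stable} applies to $U^i$ and $V^i$ with $\delta=3\delta_2/2$. Hence
$$\|U^{i+1}-V^{i+1}\|_\infty\le\|U^i-V^i\|_\infty+k_i\Big(\frac{Kk_i}{2}+\sigma+\frac{Mh^2}{6}+\log^+\frac{3L\delta_2h}{4}\Big).$$
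Sum over $i<n$, and note that $\|U^0-V^0\|_\infty$ and $\|V^n-v^n\|_\infty$ are each at most $\delta_2h^2/6$.
\end{proof}

\subsection{Recovering the Uncorrected Bound}

In part (b), the right side of \eqref{oldbound} is large enough to absorb a first order error at the endpoints, so we can use $v$ in place of $V$.

\begin{proof}[Proof of Theorem \ref{main}(b)]
By Taylor's theorem and \eqref{ghost}, each $\Delta_jv^i$ is an average of values of $v_{xx}$, so it lies in $[\delta_1,\delta_2]$. Lemma \ref{stable} therefore applies to $U^i$ and $v^i$ with $\delta=\delta_2$ and $\lambda=0$. Since $U^0=v^0$, the summation above proves \eqref{oldbound} once we know that
$$k_i\,|H_j(v^i)-v_t(t_i,x_j)|\le\frac{k_i\Gamma h^2}{6\delta_1}+\frac{L\Psi h^2}{6}.$$
At interior points the centered differences of $v$ obey the usual Taylor bounds, which are those in \eqref{differences}. The left side is then at most $k_i\sigma$, which suffices as $k_i\le1$. At an endpoint, $\nabla_jv^i=v_x$ and $|\Delta_jv^i-v_{xx}|\le\Psi h/3$, so the left side is at most $k_i\Psi h/(3\delta_1)$. If $2\Psi\le\Gamma h$, this is at most $k_i\Gamma h^2/(6\delta_1)$. If $h\le2L$, then $k_i\le\delta_1h^2/4$ shows that it is at most $\Psi h^3/12\le L\Psi h^2/6$.
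\end{proof}

\section{Examples}\label{sec:examples}

In both examples the iterates are convex and \eqref{oldcond} holds for every $n$, yet \eqref{oldbound} fails at an interior point. In both, $u_0''g(u_0')=f$, so $v(t,x)=u_0(x)$ and we take $K=M=0$.

\subsection{Error Entering from the Boundary}

The proof of \cite[Lemma 2.2]{BKS} applies an interior estimate of the local error throughout the stencil, although the stencil of $x_1$ contains an endpoint. The next example shows that this matters, and that the second term of \eqref{newbound} cannot be deleted. Its densities are those of \cite[Example 4.4.1]{BKS}.

\begin{example}
On $[A,B]=[C,D]=[-1,1]$ let
$$f(x)=\frac12+\frac{9x}{20},\qquad g=\frac12,\qquad u_0(x)=\frac{x^2}{2}+\frac{3x^3}{20}-\frac{9x}{20}.$$
Then $L=0$. Take $\delta_1=\Gamma=1/10$, $\delta_2=2$ and $\Psi=9/10$, so that \eqref{oldcond} prescribes $h=1/6$, and use the constant step $k=h^2/40$.

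To check the hypotheses, put $p^n_j=\Delta_jU^n$ and $c_j=u_0''(x_j)\ge1/10$. Initially $p^0_j=c_j$, except that $p^0_0=\frac32c_0$ and $p^0_J=\frac{37}{38}c_J$. With $W_j=\log(p^n_j/c_j)$, $W_{-1}=W_1$ and $W_{J+1}=W_{J-1}$, the scheme gives
$$p^{n+1}_j=p^n_j+\tfrac1{40}(W_{j+1}+W_{j-1}-2W_j).$$
The right side is nondecreasing in each entry of $p^n$ on $[1/20,\infty)$, and $c/2$ is a fixed point. By induction, $p^n_j\ge c_j/2\ge1/20$. Thus $m_n=1/20$, and \eqref{oldcond} holds for all $n$.

The first step creates the error $k\log\frac32$ at $x_0$ and none at interior points. Since $c_1=1/4$, the second step gives
$$U^2_1-v^2_1=k\log\Big(1+\frac1{10}\log\frac32\Big)>0.039\,k.$$
The right side of \eqref{oldbound} for $n=2$ is only $k/108$.
\end{example}

\subsection{A Steep Target Density}

The same proof replaces the linearized diffusion coefficient by an upper bound, whereas a lower bound is needed to dominate the drift. This is why $\delta_2$ appears in our condition on $Lh$, where \eqref{oldcond} has $m_n$. The next example shows that the last term of \eqref{newbound} cannot be deleted either.

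\begin{example}
Let $[A,B]=[C,D]=[-\frac32,\frac32]$ and $J=3$, so $h=1$. Choose a smooth, even, positive probability density $g$ with
$$\frac{g(d/2)}{g(1/2)}=\frac{3-2d}{d}\,e^{-(d-1)(7/5-d)}\qquad\text{for }1\le d\le\tfrac75.$$
Let $\chi$ be smooth and even, equal to $0$ near $\pm\frac12$ and to $1$ near $\pm\frac32$. Put $u_0=x^2/2+\epsilon\chi$ and $f=u_0''g(u_0')$, so that $f(x_j)=g(x_j)$. Take
$$\delta_1=\min\{2/5,\,4/L\},\quad \delta_2=2,\quad \Gamma=6\delta_1,\quad \Psi=\epsilon\max|\chi'''|,\quad k_n=k=\delta_1/4.$$
For small $\epsilon\in(0,\frac25)$ these are valid derivative bounds, the first condition in \eqref{oldcond} holds, and $L\Psi\le3k$.

The iterates are even. With $d_n=U^n_3-U^n_2$ we have $\Delta_2U^n=d_n$, $\nabla_2U^n=d_n/2$ and $\Delta_3U^n=3-2d_n$. The scheme becomes
$$U^{n+1}_3=U^n_3+k\log(3-2d_n),\qquad d_{n+1}=d_n+k(d_n-1)(\tfrac75-d_n),\qquad d_0=1+\epsilon.$$
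Hence $d_n$ increases to $7/5$. All second differences exceed $1/5$, so $m_n=\delta_1/2$ and \eqref{oldcond} holds for all $n$. Moreover,
$$\frac{|U^n_2-v^n_2|}{t_n}\longrightarrow\log5>\frac32.$$
But the right side of \eqref{oldbound} is at most $\frac32t_n$, and the first two terms of \eqref{newbound} total at most $\frac32t_n+\frac23$.
\end{example}

\section*{Conclusion and Outlook}

Although \eqref{oldbound} does not follow from \eqref{oldcond}, the second order accuracy it was meant to express is true, and follows from two short lemmas. The authors of \cite{BKS} ask how to remove the first order term from their boundary estimate. Theorem \ref{main}(a) does so without changing the scheme. As in \cite{BKS}, convexity of the iterates remains an assumption, and the bound grows with $t_n$.

\appendix
\section{A Derivative Estimate}\label{app}

Integrating $v_{xx}\,g(v_x)=fe^{v_t}$ in $x$ gives
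$$\int_C^{v_x(t,x)}g(y)\,dy=\int_A^xf(z)\,e^{v_t(t,z)}\,dz.$$
Both sides equal $1$ at $x=B$, so for every $x$ the $t$-derivative of the right side is at most $K$ in absolute value. Since $g>0$, it follows that $v_{xt}$ exists and $|v_{xt}|\le K/\min g$. Differentiating $v_{xx}=fe^{v_t}/g(v_x)$ in $t$ now gives
$$|v_{xxt}|=v_{xx}\left|v_{tt}-\frac{g'(v_x)}{g(v_x)}\,v_{xt}\right|\le\delta_2K\Big(1+\frac{L}{\min g}\Big)=M.$$

\end{document}
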